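\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\huge An Exact Step Map and a Short Proof of Self-Synchronization for the 3D Linear Inverted Pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 3D Linear Inverted Pendulum (LIP) biped is a hybrid system whose sagittal and frontal motions interact only at leg exchange. Razavi, Bloch, Chevallereau and Grizzle showed that fixed foot placement relative to the mass, together with a circular switching surface, can synchronize the two motions. They computed the rate by linearizing four quadratic equations about a periodic orbit. This paper gives a shorter proof with no linearization. In complex notation, a step multiplies the velocity by an explicit number of modulus one. Squaring this relation and taking imaginary parts gives the change in the synchronization measure exactly. As in the original proof, the rate is taken at the synchronized motion whose forward speed exceeds its lateral speed, which exists above an energy threshold. An example shows that this choice cannot be dropped. The same formula gives the Jacobian of the Poincar\'e map. Above the threshold, and for steps wider than they are long, it also shows that every walk that completes all of its steps converges to this motion, with one exception at each energy.
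\end{abstract}

\section{Introduction}
Few models of 3D walking allow stability to be decided by hand. One that does is the Linear Inverted Pendulum (LIP) of Kajita et al.\ \cite{kajita}. Razavi et al.\ \cite{source} studied a gait of this model in which every step starts with the mass at $(-x_0,y_0)$ relative to the stance foot, and ends when the mass is again at the same distance from that foot. They introduced a \textit{synchronization measure} $L$ and proved that, near a synchronized motion, a step multiplies $L$ by an explicit factor $-\lambda$ to first order, with $|\lambda|<1$ if $y_0>x_0$ \cite[Prop.~9]{source}. This is their main analytical result, and it motivates their study of a 9-DOF biped, which we do not revisit. Self-synchronization was later extended to symmetric hybrid systems \cite{symmetry}. Chevallereau et al.\ \cite{chev} treated elliptical switching surfaces and interpreted the local stability condition through the tangent to the surface. Luo et al.\ \cite{luo} compared other switching and foot placement rules.

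Our purpose is to simplify the proof of this result. The argument in \cite{source} first characterizes the periodic orbit and computes its orbital energies. It then combines three conservation laws with the switching condition, linearizes the resulting four equations, and eliminates variables. We replace all of this with one formula for the step, from which an exact identity $L_1=\mu L_0$ follows in two lines. The assumptions are those used in \cite{source}: the kinetic energy exceeds $\omega^2x_0y_0$, the denominator of $\lambda$ is nonzero, and the forward speed exceeds the lateral speed at the start of the step. The last one enters the proof in \cite{source} but is absent from the statement there. Remark~\ref{branch} shows that it is needed.

The ingredients are classical. We split the solution into its divergent and convergent components, as in work on the capture point \cite{pratt,takenaka}. The hyperbolic paths of the LIP and their axes are described in \cite{kajita}. The complex constant $C$ below is the trace-free part of the conserved tensor of the isotropic oscillator \cite{fradkin}, here with a repulsive force. Complex squaring is also a standard device for Hooke potentials and their billiards; see \cite{tz}. The contribution of this paper is to apply these tools to the hybrid step. We are not aware of an earlier appearance of the resulting identities (\ref{exact}) and (\ref{closed}).

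Section~\ref{sec:sync} defines the model and contains the whole proof of self-synchronization. Section~\ref{sec:poincare} derives the Poincar\'e map results of \cite{source} from the same formula, and then solves the step-to-step dynamics in closed form. Section~\ref{sec:end} concludes. No proof below relies on a cited result.

\section{The Invariant Step and Self-Synchronization of the 3D LIP}
\label{sec:sync}
In this section we restate the gait of \cite{source} in complex notation, compute one step, and read off the synchronization rate. A unit mass moves at constant height $z_0$. Its horizontal position relative to the stance foot, $\zeta=x+iy$, satisfies
\[
\ddot\zeta=\omega^2\zeta,\qquad \omega=\sqrt{g/z_0}.
\]

\begin{definition}
(Invariant Step \cite{source}) Fix $x_0,y_0>0$ and let $\zeta_0=-x_0+iy_0$. Step $n$ of the \textit{$(x_0,y_0)$-invariant gait} starts at $\zeta_0$ with velocity $w_n=\dot x_n+i\dot y_n$. It is \textit{completed} at the first time $T>0$ with $|\zeta(T)|=|\zeta_0|$, if there is one. The next step then starts at $\zeta_0$ with velocity
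\[
w_{n+1}=\overline{\dot\zeta(T)}.
\]
The conjugate appears because the $y$ axis is reversed when the legs are exchanged.
\end{definition}

\begin{definition}
(Synchronization Measure \cite{source}) The initial kinetic energy and the \textit{synchronization measure} of step $n$ are
\[
K_n=\tfrac12|w_n|^2,\qquad L_n=\dot x_n\dot y_n+\omega^2x_0y_0 .
\]
\end{definition}

We work with the complex number
\[
C_n=w_n^2-\omega^2\zeta_0^2,\qquad\text{for which}\qquad \im C_n=2L_n .
\]
A velocity $w$ is called \textit{inward} if $\re(w\bar\zeta_0)<0$. Every velocity with $\dot x>0>\dot y$ is inward.

\begin{proposition}
\label{step}
The step with initial velocity $w_0$ is completed if and only if $w_0$ is inward and $C_0\ne0$. In that case, with $u=C_0/|C_0|$,
\begin{equation}
\zeta(T)=-u\bar\zeta_0,\qquad w_1=\bar u\,w_0 .
\label{map}
\end{equation}
In particular, $K_1=K_0$.
\end{proposition}
\begin{proof}
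Let $p=w_0+\omega\zeta_0$ and $q=w_0-\omega\zeta_0$. These are not both zero, $pq=C_0$, and
\begin{equation}
2\omega\zeta=pe^{\omega t}-qe^{-\omega t},\qquad
2\dot\zeta=pe^{\omega t}+qe^{-\omega t}.
\label{solution}
\end{equation}
Hence
\[
4\omega^2(|\zeta|^2-|\zeta_0|^2)=(1-e^{-2\omega t})(|p|^2e^{2\omega t}-|q|^2).
\]
This has a zero $T>0$ exactly when $0<|p|<|q|$, which is the stated condition because $|p|^2-|q|^2=4\omega\re(w_0\bar\zeta_0)$. Then $e^{\omega T}=|q|/|p|$, so $pe^{\omega T}=u\bar q$ and $qe^{-\omega T}=u\bar p$. By (\ref{solution}), $\zeta(T)=-u\bar\zeta_0$ and $\dot\zeta(T)=u\bar w_0$.
\end{proof}

Geometrically, the end of the step is the mirror image of its start in an axis of the hyperbola traced by the mass. For $K_0>\omega^2x_0y_0$, write
\[
a=2\sqrt{K_0^2-\omega^4x_0^2y_0^2},\qquad b=\omega^2(y_0^2-x_0^2).
\]
Part (ii) of the next proposition is the theorem of \cite{source}.

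\begin{proposition}
\label{main}
(Self-Synchronization)

(i) Every completed step satisfies
\begin{equation}
L_1=\mu L_0,\qquad \mu=1-2\re\frac{w_0^2}{C_0}.
\label{exact}
\end{equation}

(ii) Fix $K_0>\omega^2x_0y_0$ with $a+b\neq0$. For initial velocities of kinetic energy $K_0$ with $\dot x_0>-\dot y_0>0$,
\begin{equation}
\lim_{L_0\to0}\frac{L_1}{L_0}=-\lambda,\qquad
\lambda=1-\frac{2b}{a+b}=\frac{a-b}{a+b}.
\label{lambda}
\end{equation}
If $y_0>x_0$, then $|\lambda|<1$.
\end{proposition}
\begin{proof}
Squaring the second equation in (\ref{map}) gives $w_1^2=w_0^2\bar C_0/C_0$, so
\[
C_1-C_0=w_1^2-w_0^2=(\bar C_0-C_0)\frac{w_0^2}{C_0}=-4iL_0\frac{w_0^2}{C_0}.
\]
The imaginary part of this equation is (i).

In (ii) we have $|w_0^2|=2K_0$, $\im w_0^2=2L_0-2\omega^2x_0y_0$ and $\re w_0^2=\dot x_0^2-\dot y_0^2>0$. Thus, as $L_0\to0$,
\[
\re w_0^2\to a,\qquad C_0=\re w_0^2+b+2iL_0\to a+b .
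\]
The last limit is real and nonzero. So the step is completed for small $L_0$, and $\mu\to1-2a/(a+b)=-\lambda$. If $y_0>x_0$, then $a$ and $b$ are both positive, and $|a-b|<a+b$.
\end{proof}

\begin{remark}
\label{branch}
At each energy $K_0>\omega^2x_0y_0$, exactly two velocities with $\dot x_0>0>\dot y_0$ have $L_0=0$. We denote them by $w_\pm$, where
\begin{equation}
w_\pm^2=\pm a-2i\omega^2x_0y_0 .
\label{wpm}
\end{equation}
The condition $\dot x_0>-\dot y_0$ selects $w_+$. Equations (14) and (15) of \cite{source} make the same selection, since they set $\dot x_0^2=K_0+a/2$ and $\dot y_0^2=K_0-a/2$. At $w_-$, provided $a\ne b$, our proof with $-a$ in place of $a$ gives the limit $(a+b)/(b-a)$ instead.

For example, let $\omega=1$, $(x_0,y_0)=(1,6)$ and $K_0=13/2$, so that $a=5$ and $b=35$. The limit is $3/4$ at $w_+=3-2i$ and $4/3$ at $w_-=2-3i$. In both cases the orbital energies $E_x=\dot x^2-\omega^2x^2$ and $E_y=\dot y^2-\omega^2y^2$ satisfy the condition $E_x>0>E_y$ used in \cite{source}. Hence (\ref{lambda}) is false unless $w_+$ is selected.
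\end{remark}

\section{The Poincar\'e Map}
\label{sec:poincare}
This section draws two consequences from the step formula. Throughout, $K_0>\omega^2x_0y_0$.

\subsection{Jacobian and Restricted Map}
Let $\mathcal S$ be the switching surface $|\zeta|=|\zeta_0|$, and let $P$ send the state at the end of one step to the state at the end of the next. Near the state $(\zeta,\dot\zeta)=(x_0+iy_0,\bar w_+)$, the functions
\[
\alpha=\tan^{-1}(x/y),\qquad \gamma=-\dot x\dot y,\qquad v=|\dot\zeta|
\]
are coordinates on $\mathcal S$, because $y>0$ and $\dot x^2\ne\dot y^2$ there. Here $\gamma$ is the product of the velocity components just after the leg exchange, which is how it is evaluated in \cite[Prop.~11]{source}. The next two statements recover that proposition and \cite[Cor.~12]{source}.

\begin{proposition}
\label{jac}
Suppose that $a+b>0$. Then
\[
(\alpha^*,\gamma^*,v^*)=\bigl(\tan^{-1}(x_0/y_0),\,-\omega^2x_0y_0,\,\sqrt{2K_0}\bigr)
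\]
is a fixed point of $P$. The map $P$ is smooth near it, with Jacobian there
\[
DP=\begin{pmatrix}0&\star&0\\0&-\lambda&0\\0&0&1\end{pmatrix}.
\]
\end{proposition}
\begin{proof}
The step following this state has $w_0=w_+$ and $C_0=a+b>0$. By Proposition~\ref{step}, $P$ is defined and smooth nearby, does not depend on $\alpha$, and preserves $v$. If $\gamma=\gamma^*$ and $v$ is near $v^*$, then $C_0$ is real and positive, so $u=1$ and $P(\alpha,\gamma^*,v)=(\alpha^*,\gamma^*,v)$. This gives the fixed point, the first and last columns, and the last row. Finally, (\ref{exact}) reads $P_\gamma-\gamma^*=\mu\,(\gamma-\gamma^*)$, and $\mu=-\lambda$ at the fixed point.
\end{proof}

The assumption $a+b>0$ holds whenever $y_0\ge x_0$. It also holds whenever $E_x>0>E_y$ at $w_+$, since $a+b=E_x-E_y$ there. Restricting $P$ to an energy level gives the following.

\begin{corollary}
\label{restricted}
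If $a+b>0$, the restriction of $P$ to $\{v=v^*\}$ is defined near the fixed point and has eigenvalues $0$ and $-\lambda$ there. If $y_0>x_0$, the fixed point is therefore locally exponentially stable within its energy level.
\end{corollary}

\subsection{Large Perturbations}
Since (\ref{map}) is exact, it also applies far from the periodic orbit. On an energy level it acts on $w^2$ as a M\"obius transformation, which can be iterated explicitly.

\begin{proposition}
\label{global}
Let $y_0>x_0$ and $K_0>\omega^2x_0y_0$. Suppose that $w_0\ne w_-$ and that every step is completed. Then
\begin{equation}
\frac{w_n^2-w_+^2}{w_n^2-w_-^2}=(-\lambda)^n\,\frac{w_0^2-w_+^2}{w_0^2-w_-^2}
\label{closed}
\end{equation}
for all $n\ge1$. Consequently $w_n\to w_+$ and $L_n\to0$.
\end{proposition}
\begin{proof}
Write $W_n=w_n^2$, $W_\pm=w_\pm^2$ and $Z=\omega^2\zeta_0^2$. By (\ref{map}), $|W_n|=2K_0=|W_\pm|$ and
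\[
C_nW_{n+1}=\bar C_nW_n=|W_\pm|^2-\bar ZW_n .
\]
Subtract $C_nW_\pm=(W_n-Z)W_\pm$. Since $W_\pm+\bar Z=\pm a-b$ is real by (\ref{wpm}), the result is
\begin{equation}
C_n(W_{n+1}-W_\pm)=(b\mp a)(W_n-W_\pm).
\label{two}
\end{equation}
Each $w_n$ is inward, whereas $-w_+$ and $-w_-$ point strictly outward. Hence $W_0\ne W_-$, and (\ref{two}) gives $W_n\ne W_-$ for all $n$. Dividing the two equations (\ref{two}) and iterating proves (\ref{closed}). As $|\lambda|<1$ and $|W_n-W_-|\le4K_0$, we get $W_n\to W_+$, and so $L_n\to0$. Inward velocities cannot accumulate at $-w_+$, so $w_n\to w_+$.
\end{proof}

By Corollary~\ref{restricted}, every step is completed when $w_0$ is close to $w_+$. For other initial velocities this is an assumption, which Proposition~\ref{step} decides step by step.

\section{Conclusion}
\label{sec:end}
A completed invariant step of the 3D LIP multiplies the complex velocity by $\bar C_0/|C_0|$, and the synchronization measure is half the imaginary part of $C_0$. These two facts give the self-synchronization theorem of Razavi et al.\ as the limit of an exact identity, and they identify which of the two synchronized motions it describes. They also give conservation of the initial kinetic energy, the periodic orbit and the Jacobian of the Poincar\'e map. When $y_0>x_0$ and $K_0>\omega^2x_0y_0$, every walk that completes all of its steps converges to that periodic orbit, unless it starts on the other synchronized motion.

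\end{document}
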